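# LIMITS TO THE RESISTANCE OF DATA SHARPENING AGAINST SPARSE DESIGN

Claude

*Autonomous unpublished manuscript*

Choi, Hall and Rousson (2000) proposed a local-linear estimator whose design points are first pushed towards sparse regions, and found by simulation that it can be computed at unusually small bandwidths. We determine how large this advantage can be, for compactly supported kernels and a design density that is continuous and positive around the estimation region. Our measure is the *gain*, the factor by which sharpening effectively multiplies sample size, as $n\to\infty$, when judged by the smallest usable bandwidth. In one dimension we find the gain exactly for log-concave polynomial kernels, and show that its maximum over unimodal kernels is about 1.458. For spherically symmetric kernels it never exceeds $64/27$, whatever the dimension $p$. For kernels proportional to $(1-\|u\|^2)^k$ on the unit ball, it exceeds 1 by an amount asymptotic to $(3/2)^k(3p/2\pi)^{1/2}(3/4)^{p/2}$ as $p\to\infty$. If $k\ge1$ and $p$ is large, even $e^{p/50}$ repetitions of the sharpening step give a gain of at most $1+e^{-p/50}$. By contrast, if one step may use arbitrary probability weights on the same neighbors, the supremum of the gain is $2^p$.

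*AMS subject classifications.* Primary 62G08; secondary 60D05, 60F10.

*Key words and phrases.* Coverage threshold, curse of dimensionality, design sparsity, large deviations, local-linear estimator, mean shift.

## 1. Introduction

A local-linear estimator with a compactly supported kernel is undefined wherever its window holds too few design points. Choi, Hall and Rousson (2000), hereafter CHR, suggested moving each data pair away from a local average of its neighbors before smoothing. Their estimator, $\hat g_{\mathrm{LL},1}$, has two attractions: its interior bias is of fourth order, and the displaced points tend to fill gaps in the design. They supported the second by simulating $h_{\min}$, the smallest bandwidth at which the curve can be computed in 90% of samples. They also suggested that the effect could be especially valuable in several dimensions.

In this paper we develop a theory for $h_{\min}$, assuming that the design density is continuous and positive around the estimation region. For the usual univariate polynomial kernels we confirm that sharpening helps. It is asymptotically worth 25% to 46% more data, and no unimodal kernel does better than the uniform. The constant is smaller than a calculation based on plain gaps suggests, since a window is most easily kept empty by a gap with a surplus of points at each edge and a deficit behind them.

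In high dimensions the conclusion is largely negative. Each point may move by up to one bandwidth, so one might hope for a gain of order $2^p$. We show that, for spherically symmetric kernels, the gain is at most $64/27$. For the standard spherical kernels it tends to 1 exponentially fast, and we obtain the exact rate and constant. For the continuous ones among them, which include the biweight, exponentially many iterations do not repair this. The cause is the use of kernel weights. We construct a rule that reweights only a bounded number of points per window, has the same interior limit distribution as $\hat g_{\mathrm{LL},1}$, and has gain as close to $2^p$ as we please.

For an unsharpened design, $h_{\min}$ is a classical coverage threshold; see Janson (1987) and Penrose (2023). Those results concern independent points, and events that are monotone in the sample. Sharpening destroys both properties, and we know of no earlier result on the threshold for a sharpened design. The sharpening step reverses the mean shift of Fukunaga and Hostetler (1975). Hawat, Mastrilli, Bardenet and Lachièze-Rey (2023) study a related step of Coulomb repulsion, and prove that it reduces the variance of linear statistics. Other remedies for sparse design include ridging [Seifert and Gasser (1996)], shrinkage [Cheng, Hall and Titterington (1997)] and interpolated pseudo-data [Hall and Turlach (1997)]. Our bounds do not apply to those methods.

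Our results concern whether the estimator exists, rather than its accuracy near the threshold. We let $n\to\infty$ with the dimension and number of iterations fixed, and only then let these grow. We do not treat boundaries or zeros of the design density.

## 2. Methodology

### 2.1. Definition of the estimator

Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically distributed, where $X_i\in\mathbb R^p$ has density $f$. Let $K$ be a kernel that is positive on a set $W$ and zero elsewhere. Put

$$\widetilde X_j=2X_j-\sum_i w_{ji}X_i,\qquad \widetilde Y_j=2Y_j-\sum_i w_{ji}Y_i, \tag{2.1}$$

where

$$w_{ji}=\frac{K\{(X_j-X_i)/h\}}{\sum_m K\{(X_j-X_m)/h\}}. \tag{2.2}$$

Diagonal terms are retained. Then $\hat g_{\mathrm{LL},1}$ is the local-linear estimator, with kernel $K$ and bandwidth $h$, computed from the pairs $(\widetilde X_j,\widetilde Y_j)$. It is *computable* at $x$ if the window $x+hW$ contains $p+1$ affinely independent sharpened design points.

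By *$l$-fold sharpening* we mean applying (2.1) $l$ times with the same $h$, recomputing (2.2) from the current design each time. Unless stated otherwise, $l=1$.

### 2.2. The gain from sharpening

Let $\mathscr I=[0,1]^p$ and $f_0=\min_{\mathscr I}f$, and write $|\cdot|$ for volume. Define

$$h_{\min}=\inf\{h: P(\text{the estimator is computable at every }x\in\mathscr I)\ge0.9\}.$$

This is the criterion of CHR, with their finite grid replaced by $\mathscr I$. Put

$$G_n=\frac{\log n}{nf_0|W|h_{\min}^p},\qquad G^-=\liminf_{n\to\infty}G_n,\qquad G^+=\limsup_{n\to\infty}G_n,$$

and write $G$ for the limit when it exists. Without sharpening, the classical coverage law gives $G=1$ for local polynomials of any fixed degree. Thus the *gain* $G$ is the factor by which an unsharpened sample would have to be enlarged to have the same $h_{\min}$.

### 2.3. Other choices of weights

A *local rule* is any version of (2.1) in which $(w_{ji})_i$ is a probability vector, depending on the design and on $h$, with $w_{ji}=0$ unless $X_i-X_j\in hW$.

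We shall use the following example, the *reflection rule*. Divide $\mathbb R^p$ into a grid of closed cubes of side $\eta h$, where $\eta$ is a small constant. Call two cubes *linked* if every difference between a point of one and a point of the other lies in $hW$. Each cube is linked to the same number $N$ of cubes, itself included. Call a cube *full* if it contains more than $N(p+1)$ design points, and call its point of least index its *anchor*.

For each ordered pair $(C,C')$ of linked full cubes, reserve $p+1$ points of $C$ other than its anchor, using no point twice. For these points put all the weight on the anchor of $C'$. For all remaining points use (2.2).

## 3. Numerical values

When $p=1$ and $W=(-1,1)$, put $m=\int|u|K(u)\,du$ and

$$j(a)=a+\sup_{\theta\ge0}\int_0^1\bigl\{1-e^{-\theta(u-a)K(u)}\bigr\}\,du,\qquad j^*=\min_{0\le a\le1}j(a). \tag{3.1}$$

Theorem 4.1 shows that $G=1+j^*$ for the four compactly supported kernels considered by CHR. For the uniform kernel, (3.1) gives $G=2+a-\vartheta^{-1}$, where

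$$a=\vartheta^{-1}-(e^\vartheta-1)^{-1},\qquad e^{\vartheta a}(1-e^{-\vartheta})=1.$$

Hence $\vartheta\approx1.0453$, $a\approx0.4144$ and $G\approx1.458$. Table 1 gives approximate values for all four kernels.

TABLE 1. *Gains when $p=1$.*

| Kernel | $G$ | $1+m$ | $\kappa_{\rm cub}$ | $\kappa_{\rm cub}/\kappa_3$ |
|---|---|---|---|---|
| Uniform | 1.46 | 1.500 | $9/8$ | 1.35 |
| Epanechnikov | 1.35 | 1.375 | $5/4$ | 1.47 |
| Biweight | 1.29 | 1.313 | $805/572$ | 1.40 |
| Triweight | 1.25 | 1.273 | $3780/2431$ | 1.35 |

Here $\kappa_3$ is the variance constant of $\hat g_{\mathrm{LL},1}$, from Table 1 of CHR, and $\kappa_{\rm cub}$ is that of the local cubic estimator. If the two estimators are tuned to the same asymptotic variance, the cubic has a bandwidth larger by the factor $\kappa_{\rm cub}/\kappa_3$.

For the last three kernels this factor exceeds $1+m$, and so exceeds $G$. At equal variance, therefore, it is the local cubic estimator that asymptotically needs fewer observations to be computable. This first-order comparison does not contradict the simulations of CHR at $n=100$.

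## 4. Theoretical properties

Assume that $W$ is bounded, open, convex and symmetric about the origin, and that $K$ is a bounded symmetric probability density, continuous and positive on $W$ and zero elsewhere. Call these conditions $(C_1)$. Assume also that $f$ is continuous and positive on a neighborhood of $\mathscr I$, and call this condition $(C_2)$. Both are in force throughout.

**THEOREM 4.1.** *Let $p=1$ and $W=(-1,1)$.*

(i) *If $K$ is log-concave and is a polynomial on $W$, then $G$ exists and equals $1+j^*$. Moreover $0<j^*<m$.*

(ii) *If $K$ is nonincreasing on $[0,1)$, then $G^+$ is at most the gain of the uniform kernel.*

**THEOREM 4.2.** *If $W$ is the unit ball and $K$ is spherically symmetric, then $G^+\le64/27$ for every $p$.*

The kernel in Theorem 4.2 may be tailored to the dimension. For standard families much more can be said.

**THEOREM 4.3.** *In parts* (i) *and* (ii)*, fix an integer $k\ge0$ and let $K(u)$ be proportional to $(1-\|u\|^2)^k$ on the unit ball.*

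(i) *As $p\to\infty$, both $G^-$ and $G^+$ equal*

$$1+\{1+o(1)\}\Bigl(\frac32\Bigr)^k\Bigl(\frac{3p}{2\pi}\Bigr)^{1/2}\Bigl(\frac34\Bigr)^{p/2}.$$

(ii) *If $k\ge1$, there is $p_0(k)$ such that $l$-fold sharpening has $G^+\le1+e^{-p/50}$ whenever $p\ge p_0(k)$ and $1\le l\le e^{p/50}$.*

(iii) *Suppose instead that $K(u)=\prod_iL(u^{(i)})$, where $L$ is a fixed univariate kernel satisfying $(C_1)$ on $(-1,1)$. Then for one step of sharpening there is $c>0$ such that $G^+\le1+e^{-cp}$ for all large $p$.*

The geometric reason for part (i) is that a point on the rim of an empty window has only an exponentially small part of its own window inside the hole. Part (ii) requires more, since small displacements could be amplified by iteration. We shall show that the rate of amplification is also exponentially small.

**THEOREM 4.4.** (i) *Every local rule has $G^+\le2^p$.*

(ii) *For each $\varepsilon\in(0,1)$, the reflection rule with $\eta$ sufficiently small has $G^-\ge(2-\varepsilon)^p$.*

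(iii) *Fix $\eta$ and $x\in\mathscr I$. Suppose that $E(Y^2\mid X=\cdot)$ is bounded near $x$, that $h\to0$ and that $nh^p\to\infty$. Then the local-linear estimate at $x$ based on the reflection rule equals $\hat g_{\mathrm{LL},1}(x)+O_p\{(nh^p)^{-1}\}$.*

The remainder in (iii) is negligible on the scale $(nh^p)^{-1/2}$. Hence the reflection rule inherits the interior limit distribution of $\hat g_{\mathrm{LL},1}$, including its fourth-order asymptotic bias, under the conditions of Theorem 4.1(i) of CHR.

## 5. Theoretical arguments

### 5.1. Reduction to a variational problem

Put $F(u)=uK(u)$ and $\lambda=nh^pf_0$. For a measure or density $\mu$, define

$$T_\mu(y)=y+\frac{F*\mu(y)}{K*\mu(y)}$$

where the denominator is positive. Let $\mu_x$ place mass $\{nh^pf(x)\}^{-1}$ at each point $(X_i-x)/h$. In these coordinates the window is $W$ and the sharpening map is $T_{\mu_x}$. By convexity, every local rule moves each point by a vector in $W$.

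The functions $K$ and $F$ are bounded, compactly supported and continuous almost everywhere. Applying the portmanteau theorem to translates gives the following fact.

(A) If $\mu_n\to\rho\,dy$ vaguely, then $K*\mu_n$ and $F*\mu_n$ converge locally uniformly to the continuous functions $K*\rho$ and $F*\rho$.

Let $\psi(t)=t\log t-t+1$ and $H(\rho)=\int\psi(\rho)$. We often use the inequality

$$st\le\psi(t)+e^s-1,\qquad t\ge0,\ s\in\mathbb R. \tag{5.1}$$

The next two lemmas rest on standard large-deviation techniques.

**LEMMA 5.1.** *Let $\rho\ge0$ be bounded, equal to 1 off a bounded set, and zero off a closed set $\Omega$. For $y\in\Omega$ define $\Phi_0(y)=y$ and*

$$\Phi_{t+1}(y)=\Phi_t(y)+\frac{\int F\{\Phi_t(y)-\Phi_t(z)\}\rho(z)\,dz}{\int K\{\Phi_t(y)-\Phi_t(z)\}\rho(z)\,dz}. \tag{5.2}$$

*Suppose that the denominators are positive for $t<l$, that $\Phi_l(\Omega)$ does not meet $\overline W$, and that either $l=1$ or $K$ is continuous on $\mathbb R^p$. Then $l$-fold sharpening has $G^+\le H(\rho)/|W|$.*

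PROOF. We begin with a packing argument. Suppose $\lambda/\log n\to c>0$. Let $E_x$ be events determined by the design within a fixed multiple of $h$ from $x$. Suppose that, when the sample size is Poisson with mean $n$,

$$P(E_x)\ge\exp[-\lambda\{I+o(1)\}] \tag{5.3}$$

uniformly over $x\in\mathscr I$ within $1/\log n$ of a fixed minimizer of $f$ on $\mathscr I$. That region contains $n^{1-o(1)}$ centers whose events are independent. If $cI<1$, the probability that none occurs is at most $\exp(-n^\epsilon)$ for some $\epsilon>0$. Conditioning on sample size $n$ multiplies this bound by $O(n^{1/2})$. So some $E_x$ occurs with probability tending to 1.

First let $E_x$ be the event that $x+(l+1)hW$ contains no design point. Then (5.3) holds with $I=(l+1)^p|W|$. On $E_x$ the window is empty after $l$ steps, at bandwidth $h$ and at every smaller bandwidth. Consequently:

(B) If $c(l+1)^p|W|<1$, then after $l$ steps of any local rule the probability of computability on $\mathscr I$ tends to zero, uniformly over $\lambda\le c\log n$.

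By (B) and passage to subsequences, it remains to prove failure when $\lambda/\log n\to c\in(0,1/H(\rho))$. Now let $E_x$ be the event that the window is empty after $l$ steps. It depends only on the design within a fixed multiple of $h$ from $x$.

Let $Q$ be the Poisson law obtained by multiplying the intensity by $\rho\{(\cdot-x)/h\}$. Its relative entropy with respect to the original Poisson law is $\lambda\{H(\rho)+o(1)\}$. Under $Q$, the measure $\mu_x$ is supported on $\Omega$ and converges vaguely in probability to $\rho\,dy$.

The empirical versions of $\Phi_1,\dots,\Phi_l$ therefore converge in probability, locally uniformly on $\Omega$. For $l=1$ this is (A). For continuous $K$ it follows by induction from the uniform continuity of $K$ and $F$. The compact set $\Phi_l\{\Omega\cap(l+1)\overline W\}$ misses $\overline W$, so $Q(E_x)\to1$. The entropy inequality

$$Q(E_x)\log\{1/P(E_x)\}\le\lambda\{H(\rho)+o(1)\}+\log2$$

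now gives (5.3) with $I=H(\rho)$. ∎

Call a locally integrable $\rho\ge0$ *evacuating* if $T_\rho(y)\notin W$ for almost every $y$ with $\rho(y)>0$.

**LEMMA 5.2.** *If $K$ is a polynomial on $W$, and $H(\rho)\ge I$ for every evacuating $\rho$, then $G^-\ge I/|W|$.*

PROOF. Fix $0<I'<I$ and take $\lambda=c\log n$ with $cI'>1$. Only points of $2W$ can land in $W$, and their movements depend only on points of $C=3\overline W$. We therefore restrict measures to $C$, with the weak topology.

Let $H_C(\mu)=\int_C\psi(d\mu/dy)$, with value $\infty$ if $\mu$ is not absolutely continuous. This is the Legendre transform of $\phi\mapsto\int_C(e^\phi-1)$ on continuous functions, and its level sets are compact. For continuous $\phi$,

$$\log E\exp\Bigl\{nh^pf(x)\int_C\phi\,d\mu_x\Bigr\}\le nh^pf(x)\Bigl\{\int_C(e^\phi-1)+o(1)\Bigr\}$$

uniformly in $x\in\mathscr I$. Such a bound implies the large-deviation upper bound on compact sets [Dembo and Zeitouni (1998), Theorem 4.5.3]. Thus, if $\mathscr F$ is compact and $H_C\ge I'$ on $\mathscr F$,

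$$\sup_{x\in\mathscr I}P(\mu_x\in\mathscr F)\le\exp[-\lambda\{I'-o(1)\}]. \tag{5.4}$$

Taking $\phi=1$, we may also choose $M$ so that $P\{\mu_x(C)>M\}\le e^{-\lambda I'}$.

Let $d(z)$ be the distance from $z$ to $W^c$, and put

$$\Psi(\mu)=\int K*\mu(y)\,d\{T_\mu(y)\}\,\mu(dy),$$

with the integrand zero where $K*\mu=0$. By (A), $\Psi$ is continuous at every absolutely continuous $\mu$. If such a $\mu$ has $\Psi(\mu)=0$, then its density, extended by 1 outside $C$, is evacuating. Hence $\Psi$ is positive on the compact set $\{H_C\le I'\}$, and is at least $2\delta$ there for some $\delta>0$. It follows that (5.4) applies to the closure of $\{\Psi\le\delta,\ \mu(C)\le M\}$.

If $\Psi(\mu_x)>\delta$ and $\mu_x(C)\le M$, then $d\circ T_{\mu_x}>\delta'$ on a set of $\mu_x$-measure at least $\delta'$, for a constant $\delta'>0$. Every window centered within $\delta'h$ of $x$ then contains at least $\delta'\lambda$ sharpened points. A union bound over $O(h^{-p})=O(n)$ centers shows that, with probability tending to 1, this is true of all windows centered in $\mathscr I$.

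Finally we check general position. Fix the set of pairs $(i,j)$ with $X_i-X_j\in hW$. The map from the design to the sharpened design then agrees with a rational map. At a configuration whose points all coincide, this rational map has derivative $(2\,\mathrm{Id}-S)\otimes \mathrm{Id}$, where $S$ is a stochastic matrix. That derivative is invertible, so the Jacobian is a nonzero rational function. The sharpened design therefore has a density, and almost surely any $p+1$ of its points are affinely independent. ∎

### 5.2. Proof of Theorem 4.1

Throughout, $K$ is nonincreasing on $[0,1)$.

*Step 1: the minimizer of (3.1).* The function $j$ is lower semicontinuous, $j(0)=1$, and $j(a)=a$ for $a\ge m$. For $0<a<m$, strict concavity gives a unique maximizer $\theta>0$. It depends smoothly on $a$ and tends to zero as $a\uparrow m$. Also

$$j'(a)=1-\theta\int_0^1K(u)e^{-\theta(u-a)K(u)}\,du,$$

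which tends to 1 as $a\uparrow m$. Hence the minimum is attained in $(0,m)$, and $0<j^*<m$.

*Step 2: every evacuating $\rho$ has $H(\rho)\ge2(1+j^*)$.* Assume $H(\rho)<\infty$. Let $b$ be the infimum of the support of $\rho1_{(0,\infty)}\,dy$, and $-b'$ the supremum of the support of $\rho1_{(-\infty,0)}\,dy$. A point $y>0$ can avoid $W$ only by landing in $[1,\infty)$, and similarly on the left. By continuity,

$$\int(2b-1-z)K(z-b)\rho(z)\,dz\ge0,\qquad\int(2b'-1+z)K(z+b')\rho(z)\,dz\ge0. \tag{5.5}$$

Suppose $b+b'<1$. For $z\ge b$ we have $K(z+b')\le K(z-b)$, so the sum of the two integrands is at most

$$\max\{2b-1-z,\ 2(b+b'-1)\}\,K(z-b)\rho(z).$$

This has a strictly negative integral over $z\ge b$. The same argument applies on $z\le-b'$, contradicting (5.5).

Thus $b+b'\ge1$, and only $z\ge b$ contributes to the first integral in (5.5). This forces $b\ge1$. Writing $b=1+a$, we obtain $\int_0^1(u-a)K(u)\rho(b+u)\,du\le0$. Apply (5.1) with $s=-\theta(u-a)K(u)$, to get

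$$\int_0^\infty\psi(\rho)\ge1+a+\int_0^1\{1-e^{-\theta(u-a)K(u)}\}\,du$$

for all $\theta\ge0$. The left side is therefore at least $1+j^*$. The negative half-line is treated in the same way, and Lemma 5.2 gives $G^-\ge1+j^*$ in part (i).

*Step 3: an extremal profile.* Let $K$ be log-concave, and let $(a,\theta)$ be the optimizer from Step 1. Replace $K$ by $\theta K$, which does not affect sharpening. Put $r(u)=e^{-(u-a)K(u)}$ for $u\ge0$. The stationarity equations are

$$\int_0^1(u-a)Kr=0,\qquad\int_0^1Kr=1. \tag{5.6}$$

The first of these gives $a+\int_0^\infty\psi(r)=j^*$.

Measure position $z$ from the right end of the window, and consider the density $r(z-a)$ on $z\ge a$. A point at $t\ge a$ lands at a nonnegative position exactly when $A_+(t)\le A_-(t)$, where

$$A_\pm(t)=\int_a^\infty\{\pm(z-2t)\}_+\,K(z-t)\,r(z-a)\,dz.$$

By (5.6), $A_+(a)=A_-(a)$. We shall prove that $A_+(t)\le A_+(a)$ and $A_-(t)\ge A_-(a)$ for all $t\ge a$.

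Put $w=\int_a^1Kr$. Since $Kr\le K(a)$ to the right of $a$, and $Kr\ge K(a)$ to the left,

$$\frac{w^2}{2K(a)}\le\int_a^1(u-a)Kr=\int_0^a(a-u)Kr\le\frac{(1-w)^2}{2K(a)}.$$

Hence $w\le1/2$. Let $S_-=\int_0^aK$ and $S_+=\int_a^1K$. Monotonicity of $K$ gives $r(u)\ge\exp(-\int_a^uK)$ for all $u\ge0$. Multiplying by $K$ and integrating, we find that $w\ge1-e^{-S_+}$ and $1-w\ge e^{S_-}-1$. Therefore

$$r\ge e^{-S_+}\ge1/2,\qquad S_-\le\log2. \tag{5.7}$$

Write $t=a+d$. The difference $A_+(t)-A_+(a)$ is the integral, against $r(z-a)$, of

$$\{(z-2t)_+-(z-2a)_+\}K(z-a)+(z-2t)_+\{K(z-t)-K(z-a)\}.$$

The first term is nonpositive and the second nonnegative. Both vanish unless $z\ge2a$, where $1/2\le r(z-a)\le1$. With $\phi(s)=\int(u-s)_+K(u)\,du$, which is convex, we obtain

$$A_+(t)-A_+(a)\le\tfrac12\{\phi(a+2d)-\phi(a)\}+\phi(a+d)-\phi(a+2d)\le0.$$

For $A_-$ we use the fact that the supremum of a univariate log-concave density is at most $e$ times its value at its mean [Fradelizi (1997)]. Applied to the normalized restriction of $K$ to $[0,1)$, this gives $K(a)\ge K(m)\ge K(0)/e$. So $K(u)\ge K(0)e^{-u/a}$ on $[0,a]$.

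If $d\le a$, then for $a\le z\le2a$,

$$(2t-z)K(z-t)\ge(2a-z)K(z-a).$$

For $z\ge t$ this follows from monotonicity. For $z<t$ it follows from $2t-z\ge(2a-z)(1+2d/a)$ and $(1+2d/a)e^{-d/a}\ge1$. Thus $A_-(t)\ge A_-(a)$.

If $d>a$, put $s=aK(0)$. Then $(1-e^{-1})s\le S_-\le\log2$, whence $e^s<3$ and $e^{sv}\le1+2v$ for $0\le v\le1$. By (5.7),

$$A_-(a)\le as\int_0^1ve^{sv}\,dv\le\tfrac76as<2aS_-\le\tfrac12\int_{-a}^a(t-u)K(u)\,du\le A_-(t).$$

So no point lands at a negative position. Now define $\rho(y)=r(|y|-1-a-\epsilon)$ on $\Omega=\{|y|\ge1+a+\epsilon\}$, and $\rho=0$ elsewhere. The two halves do not interact, so $|T_\rho|\ge1+\epsilon$ on $\Omega$. Since $H(\rho)=2(1+j^*+\epsilon)$, Lemma 5.1 completes part (i).

*Step 4: part* (ii). For $0<t<1$ and $-t\le u<1$ we have $(u-t)K(u)\le(u-t)K(t)$. Thus, for any density on $z\ge0$, the inequality $A_+(t)\le A_-(t)$ for the uniform kernel implies the same inequality for $K$. For $t\ge1$ it is automatic. Apply Lemma 5.1 to the profile constructed for the uniform kernel. ∎

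### 5.3. Proof of Theorem 4.2

For $p=1$, (B) gives $G^+\le2$. Let $p\ge2$, and take $\rho=1_\Omega$ with $\Omega=\{\|y\|\ge R\}$ and $R>1$.

Let $U$ have density $K$. Its component along $y$ is $\|U\|V$, where $V$ is independent of $\|U\|$ and distributed as one coordinate of a uniform point on the sphere. If $\|y\|=s$, then $y+U\in\Omega$ exactly when

$$V\ge-\tau_s,\qquad\tau_s=\frac{\|U\|^2+s^2-R^2}{2s\|U\|}. \tag{5.8}$$

The point $y$ moves towards the origin by $E(\|U\|V\mid V\ge-\tau_s)$. For $s\ge R$ we have $\tau_s\ge\tau_R=\|U\|/(2R)$. So the movement is at most

$$R\sup_{0<\tau\le1/(2R)}2\tau E(V\mid V\ge-\tau). \tag{5.9}$$

If $p\ge3$, then $V$ is symmetric and unimodal. It is therefore conditionally uniform on $[-Z,Z]$ for some random $Z\ge0$, with $EZ^2=3EV^2=3/p$. We have

$$2\tau E(V\mid V\ge-\tau,Z)=\tau(Z-\tau)_+\le Z^2/4.$$

Since $P(V\ge-\tau\mid Z)$ is nonincreasing in $Z$, also $E(Z^2\mid V\ge-\tau)\le3/p$. Hence (5.9) is at most $3R/(4p)$, and Lemma 5.1 gives

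$$G^+\le\{1-3/(4p)\}^{-p}\le64/27.$$

If $p=2$, then

$$E(V\mid V\ge-\tau)=\frac{(1-\tau^2)^{1/2}}{\pi/2+\arcsin\tau}\le\frac1{\pi/2+\tau}.$$

For $R=1.53$ this makes (5.9) less than $0.53$, and $1.53^2<64/27$. ∎

### 5.4. Proof of Theorem 4.3(i)

In this subsection and the next, rescale Lebesgue measure so that $|W|=1$, and let $K$ be a density for the rescaled measure. The letter $\Lambda$ denotes quantities bounded by $Cp^C$, with $C$ depending only on $k$. Thus $K\le\Lambda$. Put $\alpha=(3/4)^{p/2}$. By the parallelogram law, balls satisfy

$$|B(0,R)\cap B(z,R)|\le(R^2-\|z\|^2/4)_+^{p/2}. \tag{5.10}$$

For all real $\tau$,

$$\chi(\tau):=E(V;V\ge-\tau)=\gamma_p(1-\tau^2)_+^{(p-1)/2},\qquad\gamma_p\sim(2\pi p)^{-1/2}.$$

By (5.8), $F*1_\Omega(y)$ points towards the origin and has length $E\{\|U\|\chi(\tau_s)\}$. Let $\beta=E\{\|U\|\chi(\|U\|/2)\}$ be this length when $s=R=1$.

The variable $t=p(1-\|U\|^2)/2$ has a density that converges to $t^ke^{-t}/k!$ and is bounded by $Ct^ke^{-t/2}$ for $p\ge4$. Since $1-\|U\|^2/4=\frac34\{1+2t/(3p)\}$, dominated convergence gives

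$$p\beta\sim\Bigl(\frac p{2\pi}\Bigr)^{1/2}\Bigl(\frac34\Bigr)^{(p-1)/2}\int_0^\infty\frac{t^ke^{-2t/3}}{k!}\,dt=\Bigl(\frac32\Bigr)^k\Bigl(\frac{3p}{2\pi}\Bigr)^{1/2}\alpha.$$

We must show that $G^\pm=1+\{1+o(1)\}p\beta$.

*Upper bound.* Take $R=1+(1+\epsilon)\beta$. By (5.10), $K*1_\Omega\ge1-\Lambda\alpha$ on $\Omega$. For $s\ge R$,

$$\chi(\tau_s)\le\chi\{\|U\|/(2R)\}=\{1+O(p\beta)\}\chi(\|U\|/2).$$

So points of $\Omega$ move by at most $\{1+o(1)\}\beta$. For large $p$, Lemma 5.1 gives $G^+\le R^p=1+\{1+\epsilon+o(1)\}p\beta$.

*Lower bound.* Let $\rho$ be evacuating, with $H(\rho)<\infty$. It need not be radial, and it need not vanish on $W$. All estimates below are uniform in $\rho$. Put

$$v=|W\cap\{\rho>0\}|,\qquad H_1=\int_{W^c\cup\{\rho>0\}}\psi(\rho),$$

so that $H(\rho)=1+H_1-v$. Define

$$\varrho=|\rho-1_{W^c}|,\qquad\bar K(u)=\sup_{\|u'\|\le2/p}K(u+u'),\qquad w=\bar K*1_W,\qquad\Delta=\int\varrho w.$$

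Splitting at radius $1/2+2/p$ shows that $\int\bar K\le e^4+o(1)$, so $w$ is bounded. By (5.10),

$$w(z)\le\Lambda\{(1+2/p)^2-\|z\|^2/4\}_+^{p/2}. \tag{5.11}$$

We first prove that

$$p\Delta=o(H_1+v+\beta), \tag{5.12}$$

by dividing space into three regions. Put $r=p^{-1/4}$.

On $W^c$, (5.11) gives $p^2w\le1$. By (5.1), $s|t-1|\le\psi(t)+s^2$ for $0\le s\le1$. So this region contributes at most $p^{-2}H_1+p^2\int_{W^c}w^2$ to $\Delta$. Polar coordinates and (5.11) bound the second term by $\Lambda\{4/(3\sqrt3)\}^p$, because $4/(3\sqrt3)$ is the maximum of $t(1-t^2/4)$ over $t\ge0$. This is exponentially smaller than $\beta$.

On $\{r\le\|z\|<1\}$ we have $w\le\Lambda e^{-\sqrt p/8}$. Also $\int_W\rho\le H_1+2v$, by (5.1) with $s=1$. The contribution is therefore $o\{(H_1+v)/p\}$.

It remains to bound the mass of $\rho$ in $B(0,r)$. If this is positive, some $z\in B(0,r)$ has $\|T_\rho(z)\|\ge1$. The probability law proportional to $K(u)\rho(z+u)\,du$ then has a mean of length at least $1-r$, in some unit direction $e$. By Markov's inequality it gives mass at least $1/2$ to the cap $S=\{u\in W:e^Tu\ge1-2r\}$. It therefore gives mass at most $1/2$ to $B(0,2r)$, where $K$ is at least as large as on $S$. Thus

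$$\int_{B(0,r)}\rho\le\int_{B(z,2r)}\rho\le\int_{z+S}\rho.$$

Now $S\subset B(e,2\sqrt r)$. Apply (5.1) on $(z+S)\cap\{\rho>0\}$, with $s=-\frac12p\log(2\sqrt r)$. The last integral is at most $s^{-1}\{H_1+(2\sqrt r)^{p/2}\}$. Since $s/p\to\infty$, this proves (5.12).

Next put $\zeta=K*\varrho$, and for unit vectors $e$ put $\zeta^*(e)=\sup_{|s-1|\le1/p}\zeta(se)$. Replacing $1_{W^c}$ by $\rho$ changes the numerator and denominator in the definition of $T$ by at most $\zeta$ each. For $1-1/p<s<1$ we have $\zeta^*(e)\le\bar K*\varrho(se)$, and that shell has volume at least $1/2$. Hence, with $de$ the uniform probability on the sphere,

$$\int_W\zeta\le\Delta,\qquad\int\zeta^*(e)\,de\le2\Delta. \tag{5.13}$$

Let $1/2\le\|y\|<1$. By (5.10), $K*1_{W^c}(y)=1-o(1)$, while $F*1_{W^c}(y)=-F*1_W(y)$ points inwards and has length $o(1)$. If $\zeta(y)\le1/4$, it follows that $\|T_\rho(y)\|\le\|y\|+2\zeta(y)$. So almost every such $y$ with $\rho(y)>0$ satisfies $1-\|y\|\le2\zeta(y)$, an inequality that is trivial when $\zeta(y)>1/4$. Use the first bound in (5.13) for $\|y\|\le1-1/p$, and the second for the remaining shell, to obtain

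$$v\le2^{-p}+6p\Delta. \tag{5.14}$$

Finally fix $\epsilon\in(0,1/2)$ and let $1\le s\le1+(1-2\epsilon)\beta$. In (5.8) with $R=1$, we have $\tau_s=\|U\|/2+O(\beta)$ when $\|U\|\ge1/2$. Also $P(\|U\|<1/2)\le\Lambda2^{-p}$. So $F*1_{W^c}(se)$ has length $\{1+o(1)\}\beta$.

If $\zeta^*(e)\le\epsilon\beta$, then $\|T_\rho(se)\|\le1-\epsilon\beta+o(\beta)<1$. Thus $\rho$ vanishes almost everywhere on this part of $W^c$, and (5.13) gives

$$H_1\ge(1-2\epsilon)p\beta\{1-2\Delta/(\epsilon\beta)\}. \tag{5.15}$$

By (5.12) and (5.14), both $v$ and $p\Delta$ are $o(H_1+\beta)$. Then (5.15) gives $H_1-v\ge\{1-2\epsilon-o(1)\}p\beta$. Lemma 5.2 completes the proof. ∎

### 5.5. Proof of Theorem 4.3(ii)

Take $R=1+e^{-0.03p}$, let $A$ be the open ball of radius $R$, and put $\Omega=A^c$ and $\rho=1_\Omega$. Write $\Phi_t(y)=y+\xi_t(y)$ in (5.2), with $\xi_t=0$ on $A$. Put $x_t=\|\xi_t\|_2$ and $s_t=\sup\|\xi_t\|$. It suffices to show that $s_l<R-1$ and that the denominators stay positive.

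*The linearized step.* Let $\mathscr D\xi=\nabla F*\xi$, where $\nabla F$ is the Jacobian matrix. As is familiar for the mean shift [Cheng (1995)], $F$ is a gradient. Indeed $F=-\nabla M$, where $M$ is proportional to $(1-\|u\|^2)_+^{k+1}$. With $\nu=p/2+k+1$, integration by parts gives $\int M=E\|U\|^2/p=1/(2\nu)$.

At frequency $\omega$, the Fourier multiplier of $\mathscr D$ is the symmetric matrix $\omega\omega^T\widehat M(\omega)$. Its only nonzero eigenvalue is

$$\sigma(r)=\frac{r^2}{2\nu}\,\Gamma(\nu+1)(2/r)^\nu J_\nu(r),\qquad r=\|\omega\|.$$

We use the following facts about the Bessel function [Watson (1944), Chapters 13 and 15]. We have $|J_\nu|\le1$; the positive zeros $z_i$ exceed $\nu$ and satisfy $\sum z_i^{-2}=1/\{4(\nu+1)\}$; and

$$\Gamma(\nu+1)(2/r)^\nu J_\nu(r)=\prod_i(1-r^2/z_i^2).$$

For $r\le\nu$ these give $0\le\sigma(r)\le(2\nu)^{-1}r^2e^{-r^2/\{4(\nu+1)\}}\le2$. For $r\ge\nu$, Stirling's formula gives $|\sigma(r)|\le\Lambda(2/e)^{p/2}\le\Lambda\alpha$. Therefore

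$$\|\xi-\mathscr D\xi\|_2\le(1+\Lambda\alpha)\|\xi\|_2. \tag{5.16}$$

Also $\sup\|\mathscr D\xi\|\le\Lambda\|\xi\|_2$, by the Cauchy–Schwarz inequality.

*The remainder.* Since $k\ge1$, both $K$ and $F$ are $\Lambda$-Lipschitz, and $\nabla F$ is $\Lambda$-Lipschitz inside $W$. If $\|v\|\le2s\le1/p$, then for almost every $u$,

$$\|F(u+v)-F(u)-\nabla F(u)v\|\le\Lambda\|v\|\,q_s(u),$$

where $q_s(u)=s1_W(u)+1\{|\,\|u\|-1|\le2s\}$. Note that $\int q_s\le\Lambda s$.

Since $F$ and $\nabla F$ integrate to zero, the numerator in (5.2) equals

$$-F*1_A-(\nabla F*1_A)\xi_t-\mathscr D\xi_t+e_t$$

on $\Omega$, where

$$\|e_t(y)\|\le\Lambda\int q_{s_t}(y-z)\{\|\xi_t(y)\|+\|\xi_t(z)\|\}\,dz.$$

By Young's inequality, $\|e_t\|_2\le\Lambda s_tx_t$ and $\sup\|e_t\|\le\Lambda s_t^2$.

By (5.10), $1_W*1_A\le\Lambda\alpha$ on $\Omega$. This function has integral $R^p\le2$, so its $L^2(\Omega)$ norm is at most $\Lambda\alpha^{1/2}$. The same two bounds hold for $F*1_A$, $\nabla F*1_A$ and $K*1_A$. The denominator in (5.2) differs from 1 by at most $\Lambda(\alpha+s_t)$.

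As long as this last bound is at most $1/2$ and $2s_t\le1/p$, these estimates and (5.16) give

$$x_{t+1}\le x_t+\Lambda\{(\alpha+s_t)x_t+\alpha^{1/2}\},\qquad s_{t+1}\le s_t+\Lambda(\alpha+x_t+s_t^2), \tag{5.17}$$

with $\Lambda$ independent of $t$.

*Induction.* We claim that, for large $p$ and all $t\le e^{0.02p}$,

$$x_t\le te^{-0.071p},\qquad s_t\le te^{-0.0505p}.$$

Both hold at $t=0$. If they hold at $t$, then $x_t\le e^{-0.051p}$ and $s_t\le e^{-0.0305p}$, so (5.17) applies. Since $\alpha^{1/2}\le e^{-0.0719p}$, the two increments are at most $\Lambda e^{-0.0719p}$ and $\Lambda e^{-0.051p}$, which proves the claim at $t+1$.

Hence $s_l\le e^{-0.0305p}<R-1$. Lemma 5.1 gives $G^+\le R^p\le1+e^{-p/50}$ for large $p$. ∎

### 5.6. Proof of Theorem 4.3(iii)

Return to ordinary volume. Points near the center of a face of the cube $W$ would move appreciably, so we enlarge the hole to

$$A=(1+\delta)W\cup B(0,\sqrt p/3),\qquad 0<\delta\le1/8,$$

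with the ball open. Let $y\notin A$, and let $U$ have density $K$.

If $\|y\|>2\sqrt p$, then $y+U$ cannot lie in the ball. Otherwise $\|y+U\|^2$ is a sum of independent variables whose squared ranges total $O(p)$, and its mean is at least $p/9+p\int u^2L$. By Hoeffding's inequality, $y+U$ lies in the ball with probability at most $e^{-c_1p}$.

If some $|y^{(i)}|>3$, then $y+U$ cannot lie in $(1+\delta)W$. Otherwise, because $\|y\|^2\ge p/9$, at least $(1/9-1/16)p/9$ coordinates satisfy $|y^{(i)}|>1/4$. Each of these independently leaves $(-1-\delta,1+\delta)$ with probability at least $\int_{7/8}^1L>0$.

Thus $P(y+U\in A)\le2e^{-c_2p}$, with $c_2>0$ depending only on $L$. For large $p$, each coordinate of $y$ therefore moves by at most $4e^{-c_2p}$ under $\rho=1_{A^c}$. Take $\delta=5e^{-c_2p}$. Lemma 5.1 gives

$$G^+\le(1+\delta)^p+2^{-p}(2\pi e/9)^{p/2}\le(1+\delta)^p+0.7^p.\qquad∎$$

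### 5.7. Proof of Theorem 4.4

Part (i) is (B) with $l=1$.

For (ii), let $\delta=\varepsilon/2$, and let $\|\cdot\|_W$ be the norm with open unit ball $W$. Work in the coordinates $(\cdot-x)/h$, and choose $\eta$ so that cubes have diameter less than $\delta/3$ in this norm. Let $S$ be the union of the full cubes. Suppose there are $y,z\in S$ with

$$\|z-y\|_W\le1-\delta,\qquad\|2y-z\|_W\le1-\delta. \tag{5.18}$$

Then full cubes containing $y$ and $z$ are linked, and the $p+1$ points reserved for this pair land in $W$. They are images of $p+1$ design points under a single invertible affine map, so almost surely they are affinely independent. The estimator is therefore computable at $x$.

Suppose instead that no pair satisfies (5.18). Consider a ray $\{te:t\ge0\}$ with $\|e\|_W=1$, and let $r\le\infty$ be the first $t$ at which it meets $S$. Taking $z=y$ shows that $r>1-\delta$.

If $r<2-2\delta$, then $te\notin S$ for $2r-1+\delta\le t\le r+1-\delta$, since otherwise $(re,te)$ would satisfy (5.18). This interval lies beyond $r$ and has length $2-2\delta-r$. As $t^{p-1}$ is nondecreasing, every ray satisfies

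$$\int_0^3pt^{p-1}1\{te\notin S\}\,dt\ge(2-2\delta)^p.$$

Polar integration gives $|3W\setminus S|\ge(2-\varepsilon)^p|W|$.

So failure at any $x\in\mathscr I$ requires a collection of cubes meeting $x+3hW$, none of them full, of total volume at least $(2-\varepsilon)^p|W|h^p$. There are $O(h^{-p})$ possible collections. Each has boundedly many cubes, and so must contain boundedly many design points. For a given collection this has probability at most

$$\exp[-\{1-o(1)\}\lambda(2-\varepsilon)^p|W|].$$

If $\lambda=c\log n$ with $c(2-\varepsilon)^p|W|>1$, the union bound tends to zero. This proves (ii).

For (iii), divide the local-linear normal equations, written in the coordinates $(\widetilde X_j-x)/h$, by $nh^p$. Since $\mu_x$ tends to Lebesgue measure, (A) shows that $T_{\mu_x}$ tends to the identity, locally uniformly in probability. Under (2.2) the matrix of the equations therefore converges in probability to the nonsingular matrix $f(x)\operatorname{diag}(1,\int uu^TK)$.

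Under either rule, the relevant $\widetilde Y_j$ have bounded second moments given the design. In particular, the right side of the equations is $O_p(1)$. Only boundedly many reserved points lie in $x+2hW$, so changing to the reflection rule alters both the matrix and the right side by $O_p\{(nh^p)^{-1}\}$. The same is then true of the solution. ∎
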